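# Learning Poisson Intensities at the Entropy Rate with Calibrated Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative gradient updates keep an intensity estimate positive without projections. Their statistical guarantees, however, usually depend on a convex set containing the model, and this set can be far larger than the model itself. We show that a suitable initialization removes this loss. Given $M$ bounded candidate intensities and $n$ sample paths with bounded intensity, we calibrate the initial weights on simulated noise. One pass of averaged entropic mirror descent then competes with the best candidate in $\mathcal L_2$, up to an error of order $\sqrt{\log(M)/n}$. From uniform weights, this error can be of order $n^{-1/4}$ for every deterministic step size sequence. The same calibration makes convexly penalized likelihood satisfy a sharp oracle inequality when the candidates are bounded away from zero. Both methods therefore attain the minimax rate on every totally bounded class, convex or not, that is bounded above and away from zero and satisfies a standard entropy growth condition. The analysis extends to bounded regression. Under Gaussian noise, it determines the risk of the best convex regularizer on every bounded set, up to a logarithmic factor and an additive noise variance. The results concern statistical power: in general, the number of candidates is exponentially large.

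## 1. Introduction

Poisson processes are the basic model for events scattered in time or space, and fitting one means estimating a nonnegative function. Nonnegativity can be imposed by projection, by semidefinite constraints (Bagnell & Farahmand, 2015), or through a link function (Flaxman et al., 2017). The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as PMD, uses a multiplicative gradient step instead (see also Yang et al., 2019; Chakraborty et al., 2020). Its aim is to keep the estimate positive and smooth while retaining convexity. Its rates rest on an alignment condition for the search direction, and it does not compare them with the best possible statistical rates.

This leads to a basic question: *how much statistical accuracy is lost by insisting on a convex formulation and a first-order update?* For a class with metric entropy $H$, the benchmark squared error is

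$$\epsilon_n^2=\inf_{\epsilon>0}\{\epsilon^2+H(\epsilon)/n\}.\tag{1}$$

Rates of this form are attained by mixtures and tests over a net of the class (Yang & Barron, 1999; Birgé, 2007). Mirror averaging (Juditsky et al., 2008) also attains them, by using the loss of every candidate in place of a gradient. So does $Q$-aggregation (Dai et al., 2012), which adds a *concave* term to the least-squares criterion.

Less is known for gradient methods and convex penalties. Stochastic mirror descent over $M$ candidates has excess risk of order $\sqrt{\log(M)/n}$ (Juditsky et al., 2005), whereas (1) requires $\log(M)/n$. Faster rates for early stopping depend on the local complexity of a set determined by the mirror map (Vaškevičius et al., 2020). The universality theorem of Srebro et al. (2011) concerns regret for convex losses over convex sets. Empirical risk minimization over the convex hull of the candidates is suboptimal (Lecué & Mendelson, 2009). In high-dimensional regression, convex penalties can fall short of the Bayes risk (Celentano & Montanari, 2022). To our knowledge, neither mirror descent nor convex regularization was known to attain (1) on general classes.

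### 1.1. Our Contribution

We prove that both attain (1) on bounded classes. The initial weights are chosen so that, *when the update is fed pure noise, each candidate receives its prior weight on average*. We obtain the following results.

- One pass of averaged multiplicative updates, with a constant step size, satisfies a fast oracle inequality in $\mathcal L_2$. The intensity and the candidates must be bounded, but they may vanish, and no incoherence condition is needed (Theorem 2).
- From uniform weights, no deterministic step sizes or averaging weights achieve this (Theorem 4).
- A data-independent convex penalty gives oracle inequalities with leading constant one and high probability. This holds for least squares, and for the likelihood if the candidates are bounded away from zero (Theorem 5).
- Both methods are minimax under two-sided bounds and an entropy growth condition (Corollary 6).
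- The one-pass bound extends to bounded regression with a design density bounded above and below (Theorem 7). Under Gaussian noise, we also prove a converse for all convex regularizers (Theorem 8).

The closest idea we know is due to Chandrasekaran et al. (2012). For a vertex-transitive polytope, each of the $M$ normal cones has Gaussian measure $1/M$, and isoperimetry then gives a recovery bound of order $\log M$. Calibration produces such equal masses without any symmetry. Two further tools carry the idea to our setting: an infimal convolution inequality for Poisson noise, and an analysis of mirror descent against a comparator that is a martingale.

## 2. Preliminaries on Poisson Processes

We observe independent Poisson processes $\mu_1,\dots,\mu_n$ on $\Omega=[0,1]^d$ with intensity $x^*$, viewed as counting measures. We write $\langle\mu,h\rangle=\int h\,d\mu$, coordinatewise for vector-valued $h$, and identify a function $x$ with the measure $x(t)dt$. The norm $\|\cdot\|$ is that of $\mathcal L_2(\Omega)$.

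The expected negative log-likelihood is $f(x)=\int (x-x^*\log x)\,dt$. If $x\ge a>0$, then

$$0\le f(x)-f(x^*)\le\|x-x^*\|^2/a.\tag{2}$$

If $x,x^*\le b$, then also $f(x)-f(x^*)\ge\|x-x^*\|^2/(2b)$. The Kullback–Leibler divergence from the law of the sample under $x^*$ to its law under $x$ is $n(f(x)-f(x^*))$.

A set is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$. The entropy $H(\epsilon)$ of a class is the logarithm of the largest size of an $\epsilon$-separated subset. Every member of the class lies within $\epsilon$ of such a largest subset.

## 3. Calibrated Mirror Descent

Fix a dictionary $\phi=(\phi_1,\dots,\phi_M)$ of candidate intensities. For a probability vector $p$, let $x_p=\sum_jp_j\phi_j$.

**Assumption 1** (Boundedness). The functions $x^*,\phi_1,\dots,\phi_M$ are measurable with values in $[0,b]$, where $b$ is known.

The pseudo-gradient of PMD integrates the residual $x-\mu_k$ against the sections of a kernel. Algorithm 1 integrates the same residual against the candidates, and updates their weights. This is the exponentiated gradient rule (Kivinen & Warmuth, 1997) for the least-squares contrast. Every iterate is nonnegative and as smooth as the dictionary. As in Babichev & Bach (2018), the step size is constant and the predictions are averaged.

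**Algorithm 1** Calibrated Mirror Descent

> **Input:** dictionary $\phi$, step size $\eta$, positive probability vector $q$.
> Set $p^{(0)}=q$ and $x^{(0)}=x_q$.
> **for** $k=1$ to $n$ **do**
> &emsp; $g^{(k)}=x^{(k-1)}-\mu_k$
> &emsp; $p_j^{(k)}\propto p_j^{(k-1)}\exp\{-\eta\langle g^{(k)},\phi_j\rangle\}$ and $x^{(k)}=x_{p^{(k)}}$
> **end for**
> **Output:** $\bar x=\frac1n\sum_{k=0}^{n-1}x^{(k)}$.

### 3.1. Calibration

For $u\in\mathbb R^M$, let $P_j(u)=q_je^{u_j}/\sum_lq_le^{u_l}$. Given a random vector $Z$, we say that $q$ is *calibrated to $\pi$ under $Z$* if

$$\mathbb E P_j(Z)=\pi_j\qquad\text{for all } j.$$

Every initialization is calibrated to some $\pi$. Conversely, every prior can be reached, by a form of matrix scaling (Sinkhorn, 1967).

**Lemma 1.** *Let $Z$ be integrable and let $\pi$ be a positive probability vector. The convex function*

$$J(c)=\mathbb E\log\sum_le^{c_l+Z_l}-\pi\cdot c$$

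*has a minimizer $c$, and $q_j\propto e^{c_j}$ is calibrated to $\pi$ under $Z$.*

For Poisson data we use

$$Z=\eta\,\langle\Pi-2nb,\ \phi\rangle,\tag{3}$$

where $\Pi$ is a homogeneous Poisson process of rate $2nb$. The calibration does not involve the observations.

### 3.2. Non-asymptotic Risk Analysis

**Theorem 2.** *Suppose Assumption 1 holds. Let $\eta=1/(4b)$, and let $q$ be calibrated to $\pi$ under (3). Then*

$$\big(\mathbb E\|\bar x-x^*\|^2\big)^{1/2}\le\min_j\left\{\|\phi_j-x^*\|+6\sqrt{\frac{b\log(1/\pi_j)}n}\right\}+\frac b{\sqrt n}.$$

**Remark 3.** The bound charges $\log(1/\pi_j)$, whereas the usual regret analysis charges $\log(1/q_j)$. Because the theorem applies to every initialization, approximate calibration suffices: achieving $\mathbb EP_j(Z)\ge\pi_j/2$ only adds $\log2$ to this term.

The choice of initialization cannot be replaced by tuning the step sizes.

**Theorem 4.** *For each $n\ge64$, there are $2n+1$ candidates on $[0,1]$ with values in $[0,2]$, one of them equal to $x^*$, with the following property. Run Algorithm 1 from uniform weights with any deterministic positive step sizes $\eta_1,\dots,\eta_n$. Every convex combination $\hat x$ of $x^{(0)},\dots,x^{(n)}$ with deterministic coefficients satisfies*

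$$\mathbb E\|\hat x-x^*\|^2\ge60^{-4}\,n^{-1/2}.$$

On the same dictionary, calibration to the uniform prior gives risk $\mathcal O(\log(n)/n)$.

### 3.3. Convex Penalties

Let $\hat\mu=\frac1n\sum_k\mu_k$. The minimizations below are convex problems over probability vectors $p$.

**Theorem 5.** *Suppose Assumption 1 holds, and let $0<\delta<1$.*

*(i) Take $\eta$ and $q$ as in Theorem 2, and let $\hat p$ minimize*

$$\tfrac12\|x_p\|^2-\langle\hat\mu,x_p\rangle+\frac{\mathrm{KL}(p\|q)}{\eta n}.$$

*With probability at least $1-\delta$,*

$$\|x_{\hat p}-x^*\|^2\le\min_j\Big\{\|\phi_j-x^*\|^2+\frac{8b}n\log\frac1{\pi_j\delta}\Big\}.$$

*(ii) Suppose also that $\phi_j\ge a>0$ for all $j$. Put $\theta_p=\sum_jp_j\log\phi_j$ and $\eta=a/(4b)$. Calibrate $q$ to $\pi$ under (3), with $\log\phi$ in place of $\phi$. Let $\hat p$ minimize*

$$\int e^{\theta_p}dt-\langle\hat\mu,\theta_p\rangle+\frac{\mathrm{KL}(p\|q)}{\eta n}.$$

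*With probability at least $1-\delta$,*

$$f(e^{\theta_{\hat p}})\le\min_j\Big\{f(\phi_j)+\frac{4b}{an}\log\frac1{\pi_j\delta}\Big\}.$$

Part (ii) is ordinary penalized likelihood, since $\theta\mapsto\min\{\mathrm{KL}(p\|q):\theta_p=\theta\}$ is a convex function of the log-intensity.

### 3.4. Minimax Rates

Let $\mathcal X$ be a class of intensities with values in $[0,b]$ that is totally bounded in $\mathcal L_2$. The next assumption is a version of the richness condition of Yang & Barron (1999).

**Assumption 2** (Nonparametric class). All members of $\mathcal X$ are at least $a>0$. For some $A>1$ and all sufficiently small $\epsilon$, we have $H(\epsilon/A)\ge2H(\epsilon)>0$.

The growth condition holds whenever $H(\epsilon)\asymp\epsilon^{-r}\log^{r'}(1/\epsilon)$ with $r>0$.

**Corollary 6.** *With a suitable finite subset of $\mathcal X$ as dictionary and uniform $\pi$, Algorithm 1 satisfies*

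$$\sup_{x^*\in\mathcal X}\mathbb E\|\bar x-x^*\|^2\le C_b\,(\epsilon_n^2+1/n).$$

*Under Assumption 2, $\epsilon_n^2$ is the minimax order both for squared $\mathcal L_2$ loss and for $f(\hat x)-f(x^*)$. Algorithm 1 and both estimators of Theorem 5 then attain this order in both losses.*

For example, consider the nonconvex class of single-index intensities $h(w\cdot t)$, with $w$ a unit vector and $h$ in an $s$-Hölder ball. For fixed $d$, its entropy is $\mathcal O(\epsilon^{-1/s})$, so the rate is $n^{-2s/(2s+1)}$. To adapt to $m$ classes at once, one can merge their nets and give each net prior mass $1/m$. This adds $\mathcal O(\log(m)/n)$ to the risk.

## 4. Other Observation Models

### 4.1. Regression

Let $(T_k,Y_k)$ be i.i.d. with $Y_k\in[0,b]$ and $\mathbb E[Y_k|T_k]=x^*(T_k)$. Suppose $T_k$ has an unknown density $\rho$ on $\Omega$ with $0<\alpha\le\rho\le\Lambda$, where $\Lambda$ is known. Write $\|h\|_\rho^2=\int h^2\rho\,dt$. In Algorithm 1, use the stochastic gradient

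$$g^{(k)}=\big(x^{(k-1)}(T_k)-Y_k\big)\,\delta_{T_k}.$$

Calibrate under $Z=4b\eta\sum_{i\le N}\varepsilon_i\phi(U_i)$. Here $N$ is Poisson with mean $2n\Lambda$, the $\varepsilon_i$ are uniform signs, and the $U_i$ are uniform on $\Omega$, all independent.

**Theorem 7.** *Under these conditions and Assumption 1, the step size $\eta=1/(16b^2)$ gives*

$$\big(\mathbb E\|\bar x-x^*\|_\rho^2\big)^{1/2}\le\min_j\left\{\|\phi_j-x^*\|_\rho+23b\sqrt{\frac{\Lambda\log(1/\pi_j)}{\alpha n}}\right\}+\frac b{\sqrt n}.$$

### 4.2. Gaussian Observations

Observe $Y=\theta^*+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathbb R^D$. For a closed proper convex function $R$, let $\hat\theta_R$ minimize $\frac12|Y-\theta|^2+R(\theta)$.

**Theorem 8.** *(i) For any distinct $\theta_1,\dots,\theta_M$ and positive probability vector $\pi$, there is an $R$ such that, for all $\theta^*$,*

$$\mathbb E|\hat\theta_R-\theta^*|^2\le\min_j\big\{|\theta_j-\theta^*|^2+2\sigma^2\log(1/\pi_j)\big\}.$$

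*(ii) For a nonempty bounded set $\Theta\subset\mathbb R^D$ with Euclidean entropy $H$, put*

$$\mathcal R=\inf_R\sup_{\theta^*\in\Theta}\mathbb E|\hat\theta_R-\theta^*|^2,\qquad\mathcal E=\inf_{\epsilon>0}\{\epsilon^2+2\sigma^2H(\epsilon)\}.$$

*For a universal constant $C$,*

$$\mathcal R\le\mathcal E\le C(\mathcal R+\sigma^2)\log\big(2+\operatorname{diam}(\Theta)/\sigma\big).$$

The classical bound for exponential weights has $4\sigma^2$ where (i) has $2\sigma^2$ (Dalalyan & Tsybakov, 2008). Part (ii) needs no growth condition. It shows that the power of convex regularization is governed by the entropy of the set itself, however large its convex hull may be.

## 5. Conclusion

Convex penalties and one-pass multiplicative gradient updates both reach the entropy rate on bounded classes of intensities, once they are calibrated to the noise. Two limitations remain. The dictionary has about $e^{H(\epsilon)}$ elements, so the general construction is not computationally efficient. Also, for classes whose members may vanish, we obtain the entropy rate in $\mathcal L_2$ but not in the likelihood loss.

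## References

Aurenhammer, F., Hoffmann, F., and Aronov, B. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

Babichev, D. and Bach, F. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018.

Bagnell, J. A. and Farahmand, A.-m. Learning positive functions in a Hilbert space. 2015.

Birgé, L. Model selection for Poisson processes. *IMS Lecture Notes*, 55, 2007.

Bobkov, S., Gentil, I., and Ledoux, M. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

Celentano, M. and Montanari, A. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50, 2022.

Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. arXiv:2011.07142, 2020.

Chandrasekaran, V., Recht, B., Parrilo, P., and Willsky, A. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12, 2012.

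Dai, D., Rigollet, P., and Zhang, T. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 40, 2012.

Dalalyan, A. and Tsybakov, A. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.*, 72, 2008.

Flaxman, S., Teh, Y. W., and Sejdinovic, D. Poisson intensity estimation with reproducing kernels. *Electron. J. Stat.*, 11, 2017.

Juditsky, A., Nazin, A., Tsybakov, A., and Vayatis, N. Recursive aggregation of estimators by the mirror descent algorithm with averaging. *Probl. Inf. Transm.*, 41, 2005.

Juditsky, A., Rigollet, P., and Tsybakov, A. Learning by mirror averaging. *Ann. Statist.*, 36, 2008.

Kivinen, J. and Warmuth, M. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132, 1997.

Lecué, G. and Mendelson, S. Aggregation via empirical risk minimization. *Probab. Theory Related Fields*, 145, 2009.

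Maurey, B. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

Oymak, S. and Hassibi, B. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 16, 2016.

PMD. *Learning Poisson Intensities with Pseudo Mirror Descent*. Manuscript.

Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74, 1967.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NIPS*, 2011.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

Vaškevičius, T., Kanade, V., and Rebeschini, P. The statistical complexity of early-stopped mirror descent. *NeurIPS*, 2020.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. *NeurIPS*, 2019.

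# Appendix

## A. Proof of Lemma 1 and Theorem 2

Throughout the appendix, $j$ is a fixed index, $\mathbf e_j$ is the $j$-th unit vector, and

$$F(u)=-\log P_j(u)=\log\sum_lq_le^{u_l}-u_j-\log q_j.$$

The function $F$ is smooth, convex and nonnegative, with $\nabla F(u)=P(u)-\mathbf e_j$. Calibration says that $\mathbb Ee^{-F(Z)}=\pi_j$.

### A.1. Proving Lemma 1

Adding a constant to all coordinates of $c$ leaves $J$ unchanged. Moreover,

$$J(c)\ge(\min_l\pi_l)(\max_lc_l-\min_lc_l)-\mathbb E\max_l|Z_l|.$$

Hence $J$ attains its minimum. At a minimizer, $0=\nabla J(c)=\mathbb EP(Z)-\pi$. ∎

### A.2. An inequality for Poisson noise

The next lemma is a two-measure form of the convex property $(\tau)$ of Maurey (1991). The use of a Hamilton–Jacobi equation follows Bobkov et al. (2001). Doubling the reference intensity is what allows a purely quadratic cost despite the jumps.

**Lemma 9.** *Let $\nu'\le\nu$ be finite measures on a space $S$. Let $\psi:S\to\mathbb R^M$ be bounded and measurable, with $|\nabla F(u)\cdot\psi(t)|\le1/4$ for all $u$ and $t$. For Poisson processes $N'$ and $N$ with intensity measures $\nu'$ and $2\nu$, put*

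$$W=\langle N'-\nu',\psi\rangle,\qquad Z=\langle N-2\nu,\psi\rangle,$$

$$Q(u)=\min_{h\in\mathcal L_2(\nu)}\Big\{F\Big(u+\int h\psi\,d\nu\Big)+\frac18\int h^2d\nu\Big\}.$$

*Then $Q$ is convex, and $\mathbb Ee^{Q(W)}\cdot\mathbb Ee^{-F(Z)}\le1$.*

*Proof.* For $0<s\le1$, define $Q_s$ like $Q$, with $1/(8s)$ in place of $1/8$. Put $Q_0=F$. Each $Q_s$ is convex, being a partial minimum of a jointly convex function. The bound on $\nabla F\cdot\psi$ gives $0\le F-Q_s\le s\nu(S)/8$.

The minimization can be restricted to the span of $\psi_1,\dots,\psi_M$. Its solution $h$ is unique and continuous in $(s,u)$. By the envelope theorem, $Q_s(u)$ is continuously differentiable for $s>0$, with

$$\nabla Q_s(u)=\nabla F\Big(u+\int h\psi\,d\nu\Big),\qquad h=-4s\,\nabla Q_s(u)\cdot\psi,$$

$$\partial_sQ_s(u)=-2\int(\nabla Q_s(u)\cdot\psi)^2d\nu.\tag{4}$$

Let $W_s$ and $Z_s$ be defined like $W$ and $Z$, with the intensity measures multiplied by $s$. Set

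$$G_s(u)=\log\mathbb Ee^{Q_s(u+W_s)},\qquad\Gamma(s)=\mathbb Ee^{-G_s(Z_{1-s})}.$$

The function $\Gamma$ is continuous on $[0,1]$, with $\Gamma(0)=\mathbb Ee^{-F(Z)}$ and $\Gamma(1)=1/\mathbb Ee^{Q(W)}$. It therefore suffices to prove that $\Gamma'\ge0$ on $(0,1)$. We may differentiate under the expectations, since $Q_s$ has bounded first derivatives and the Poisson integrals have all exponential moments.

For fixed $(s,u)$, write

$$w(t)=\nabla G_s(u)\cdot\psi(t),\qquad\Delta(t)=G_s(u+\psi(t))-G_s(u).$$

By Hölder's inequality, $G_s$ is convex. Its gradient is a weighted average of gradients of $Q_s$, and hence of gradients of $F$. It follows that

$$-\tfrac14\le w\le\Delta\le\tfrac14.$$

The generator of $W_s$ sends a function $\chi$ to $\int[\chi(u+\psi)-\chi(u)-\nabla\chi(u)\cdot\psi]\,d\nu'$. Together with (4) and Jensen's inequality for the weighted average above, this gives

$$\partial_sG_s(u)\le-2\int w^2d\nu+\int(e^\Delta-1-w)\,d\nu'.$$

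The last integrand is nonnegative because $\Delta\ge w$, so we may replace $\nu'$ by $\nu$. Applying the generator of $Z_s$ then yields

$$\Gamma'(s)\ge\mathbb E\Big[e^{-G_s(Z_{1-s})}\int\big\{2w^2-(e^\Delta-1-w)-2(e^{-\Delta}-1+w)\big\}d\nu\Big],$$

where $w$ and $\Delta$ are evaluated at $u=Z_{1-s}$.

The function $e^\Delta+2e^{-\Delta}$ is decreasing for $\Delta\le1/4$, since $e^{1/2}<2$. The expression in braces is thus at least its value at $\Delta=w$. By Taylor's theorem, that value is at least $(2-\frac32e^{1/4})w^2\ge0$. ∎

### A.3. A martingale comparator

Let $(\mathcal F^{(k)})$ be the filtration of the observations, and let $\rho$ be a probability density bounded above and away from zero.

**Lemma 10.** *Suppose Assumption 1 holds. Run Algorithm 1 with any adapted signed measures $g^{(k)}$ for which*

$$W^{(k)}=\eta\sum_{i\le k}\big\langle\rho\,(x^{(i-1)}-x^*)-g^{(i)},\ \phi\big\rangle$$

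*is a martingale. Let $v$ be a square-integrable, $\mathcal F^{(n)}$-measurable random element of $\mathcal L_2(\Omega)$. Put*

$$V=\mathbb E\|v\|_{1/\rho}^2,\qquad\bar F=\mathbb EF\big(W^{(n)}+\eta\langle v,\phi\rangle\big).$$

*Then*

$$\big(\mathbb E\|\bar x-x^*\|_\rho^2\big)^{1/2}\le\|\phi_j-x^*\|_\rho+\frac2n\sqrt{V+\frac{2n}\eta\bar F}+\frac b{\sqrt n}.$$

*Proof.* Define

$$y_k=\sum_{i<k}\rho\,(x^*-x^{(i)}),\qquad v_k=\mathbb E[v|\mathcal F^{(k)}],\qquad z_k=y_k-v_k.$$

Unrolling the update gives $p^{(k)}=P(W^{(k)}+\eta\langle y_k,\phi\rangle)$. Apply the tangent inequality for $F$ at $W^{(k)}+\eta\langle y_k,\phi\rangle$, and use $F\ge0$. This gives

$$F\big(W^{(k)}+\eta\langle v_k,\phi\rangle\big)\ge\eta\,\langle z_k,\phi_j-x^{(k)}\rangle.$$

The argument of $F$ on the left is a martingale. By Jensen's inequality,

$$\mathbb E\langle z_k,\phi_j-x^{(k)}\rangle\le\bar F/\eta.\tag{5}$$

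Next, we have

$$z_{k+1}=z_k+\rho\,(x^*-x^{(k)})-(v_{k+1}-v_k).$$

The first two terms are $\mathcal F^{(k)}$-measurable, and the last has conditional mean zero. Put $m_k^2=\mathbb E\|z_k\|_{1/\rho}^2$ and $\ell=\|\phi_j-x^*\|_\rho$. Then

$$m_{k+1}^2=m_k^2+2\mathbb E\langle z_k,x^*-x^{(k)}\rangle+\mathbb E\|x^*-x^{(k)}\|_\rho^2+\mathbb E\|v_{k+1}-v_k\|_{1/\rho}^2.$$

By (5) and the Cauchy–Schwarz inequality, $m_{k+1}^2\le(m_k+\ell)^2+\beta_k$, where

$$\beta_k=2\bar F/\eta+b^2+\mathbb E\|v_{k+1}-v_k\|_{1/\rho}^2.$$

Induction gives $m_k\le k\ell+(m_0^2+\sum_{i<k}\beta_i)^{1/2}$. Since $z_0=-v_0$ and martingale increments are orthogonal,

$$m_n\le n\ell+\big(V+2n\bar F/\eta+nb^2\big)^{1/2}.$$

Finally, $n\|\bar x-x^*\|_\rho=\|y_n\|_{1/\rho}\le\|z_n\|_{1/\rho}+\|v\|_{1/\rho}$. Taking root mean squares proves the claim. ∎

### A.4. Proving Theorem 2

Take $\rho=1$, so that $W^{(n)}=\eta\sum_k\langle\mu_k-x^*,\phi\rangle$. Apply Lemma 9 with $\nu'=nx^*dt$, $\nu=nb\,dt$ and $\psi=\eta\phi$. Its hypothesis holds because

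$$|\nabla F(u)\cdot\psi|=\eta\,|x_{P(u)}-\phi_j|\le1/4.$$

Let $h$ be the minimizer defining $Q(W^{(n)})$. It is a continuous function of $W^{(n)}$ and satisfies $|h|\le1$. With $v=nb\,h$, Lemma 9 becomes

$$\mathbb E\exp\Big\{F\big(W^{(n)}+\eta\langle v,\phi\rangle\big)+\frac{\|v\|^2}{8nb}\Big\}\le\frac1{\pi_j}.\tag{6}$$

Since $2n/\eta=8nb$, Jensen's inequality gives $V+2n\bar F/\eta\le8nb\log(1/\pi_j)$. Lemma 10 and $2\sqrt8\le6$ complete the proof. ∎

## B. Proof of Theorem 4

Let $r_0,\dots,r_n$ be Rademacher functions on $[0,1]$. They are orthonormal, have mean zero, and take values $\pm1$. Put $\tau=n^{-1/4}/60$. The dictionary consists of $\phi_0=x^*=1+\tau r_0$ and the functions $1\pm r_i$ for $1\le i\le n$.

Fix $k\ge1$, and let $u=\sum_{l\le k}\eta_l(\mu_l-x^{(l-1)})$. The weight of each candidate $\phi_j$ is proportional to $e^{\langle u,\phi_j\rangle}$. Hence $p_0^{(k)}\le1/2$ whenever

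$$\max_{i\ge1}|\langle u,r_i\rangle|\ge\tau\langle u,r_0\rangle.\tag{7}$$

Put $s^2=\sum_{l\le k}\eta_l^2$, so that $\sum_{l\le k}\eta_l\le s\sqrt n$. Let $\xi_i=\sum_{l\le k}\eta_l\langle\mu_l-x^*,r_i\rangle$. The Poisson moment formulas give

$$\mathbb E\xi_i^2=s^2,\qquad\mathbb E\xi_i^4=3s^4+\sum_{l\le k}\eta_l^4\le4s^4.$$

By Hölder's inequality, $\mathbb E|\xi_i|\ge s/2$. Thus $X=\frac1n\sum_{i=1}^n|\xi_i|$ has $\mathbb EX\ge s/2$ and $\mathbb EX^2\le s^2$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{X\ge s/4,\ |\xi_0|\le6s\}$ has probability at least $\frac1{16}-\frac1{36}>\frac1{30}$.

Every $x_p$ satisfies $\sum_{i\ge1}|\langle x^*-x_p,r_i\rangle|\le1$ and $\langle x^*-x_p,r_0\rangle=\tau(1-p_0)$. On the event above, therefore,

$$\max_{i\ge1}|\langle u,r_i\rangle|\ge\frac s4-\frac s{\sqrt n}\ge\frac s8,\qquad\tau\langle u,r_0\rangle\le6\tau s+\tau^2s\sqrt n\le\frac s8.$$

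So (7) holds there, and $\mathbb E[1-p_0^{(k)}]\ge1/60$. This last bound also holds for $k=0$. Consequently $\mathbb E\langle x^*-\hat x,r_0\rangle\ge\tau/60$, and squaring proves the theorem. ∎

## C. Proof of Theorem 5 and Corollary 6

### C.1. Proving Theorem 5

We begin with (ii). Let $W=\eta\sum_k\langle\mu_k-x^*,\log\phi\rangle$. The objective equals

$$O(p)=f(e^{\theta_p})+\frac{\mathrm{KL}(p\|q)-W\cdot p}{\eta n}.$$

Since $e^{\theta_p}\ge a$, the function $O(p)-\frac a2\|\theta_p\|^2$ is convex. Writing $\omega=\theta_{\hat p}-\log\phi_j$, optimality of $\hat p$ therefore gives

$$O(\hat p)+\tfrac a2\|\omega\|^2\le O(\mathbf e_j).$$

By the Gibbs variational inequality, every $u$ satisfies

$$u\cdot(\hat p-\mathbf e_j)-\mathrm{KL}(\hat p\|q)-\log q_j\le F(u).$$

Take $u=W+\eta\langle v,\log\phi\rangle$ for an arbitrary $v\in\mathcal L_2(\Omega)$. Combining the last two displays,

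$$f(e^{\theta_{\hat p}})-f(\phi_j)\le\frac{F(u)}{\eta n}-\frac{\langle v,\omega\rangle}n-\frac a2\|\omega\|^2\le\frac{4b}{an}\Big(F(u)+\frac{\|v\|^2}{8nb}\Big).$$

Because $\eta\log(b/a)\le1/4$, the derivation of (6) applies with $\log\phi$ in place of $\phi$. For the corresponding $v$, Markov's inequality bounds the last bracket by $\log(1/(\pi_j\delta))$ with probability at least $1-\delta$. The minimizing index in the theorem is deterministic, so (ii) follows.

For (i), repeat the argument with $\phi$ in place of $\log\phi$ and $\frac12\|x_p-x^*\|^2$ in place of $f(e^{\theta_p})$. The strong convexity constant $a$ becomes $1$, and (6) applies directly. Multiplying the result by two gives (i). ∎

### C.2. Proving Corollary 6

For the upper bounds, use a largest $\epsilon$-separated subset of $\mathcal X$, where $\epsilon$ nearly minimizes (1). Apply Theorem 2, or integrate the tail bounds of Theorem 5. Under Assumption 2, the inequalities of Section 2 convert between the two losses. Also $n\epsilon_n^2$ is bounded away from zero, so the term $1/n$ is absorbed.

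The lower bound is classical. We use Fano's inequality in the following form: if $m\ge2$ laws have divergence at most $\kappa$ to a common law, every test has average error at least $1-(\kappa+\log2)/\log m$.

Put $\epsilon=c\,\epsilon_n$ with $c^2=\min\{1/2,a/8\}$. By (1), $H(\epsilon)\ge n\epsilon_n^2/2$. Moreover, $\epsilon\to0$ and $H(\epsilon)\to\infty$ as $n\to\infty$.

Cover $\mathcal X$ by $e^{H(\epsilon)}$ balls of radius $\epsilon$ with centers in $\mathcal X$. By Assumption 2, one ball contains at least $e^{H(\epsilon)}$ members of $\mathcal X$ that are $\epsilon/A$-separated. By (2), their laws have divergence at most $n\epsilon^2/a\le H(\epsilon)/4$ to the law of the center. For large $n$, every test thus errs with average probability at least $1/2$. The minimax squared error is therefore at least $\epsilon^2/(8A^2)$.

Clipping an estimate to $[a,b]$ does not increase $f$. The lower bound thus transfers to the likelihood loss, with a factor $1/(2b)$. ∎

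## D. Proof of Theorem 7

Condition on $\mathcal F^{(k-1)}$. The increment of $W^{(k)}$ is $X-\mathbb EX$, where

$$X=\eta\,\big(Y_k-x^{(k-1)}(T_k)\big)\,\phi(T_k).$$

Let $\zeta=4b\eta\sum_{i\le N_1}\varepsilon_i\phi(T_i')$. Here $N_1$ is Poisson with mean one, the $\varepsilon_i$ are uniform signs, and the $T_i'$ have density $\rho$, all independent. For every convex Lipschitz function $\chi$,

$$\mathbb E\chi(X-\mathbb EX)\le\mathbb E\chi(2\varepsilon_1X)\le\mathbb E\chi\big(4b\eta(1-e^{-1})\varepsilon_1\phi(T_1')\big)\le\mathbb E\chi(\zeta).$$

The first step is symmetrization. The second holds because $\chi(ru)+\chi(-ru)$ is nondecreasing in $|r|$, the residual is at most $b$ in absolute value, and $2\le4(1-e^{-1})$. The third is Jensen's inequality given $(\varepsilon_1,T_1')$.

Replace the increments of $W^{(n)}$, from last to first, by independent copies of $\zeta$. This gives $\mathbb E\chi(W^{(n)})\le\mathbb E\chi(\zeta_1+\dots+\zeta_n)$.

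Now apply Lemma 9 on $S=\Omega\times\{\pm1\}$ with $\psi(t,\varepsilon)=4b\eta\,\varepsilon\phi(t)$. Let $\nu'$ and $\nu$ be the products of $n\rho\,dt$ and $n\Lambda\,dt$ with the uniform law on signs. The hypothesis holds since $4b^2\eta=1/4$. The vector $W$ of that lemma has the law of $\zeta_1+\dots+\zeta_n$. Taking $\chi=Q$, we obtain

$$\mathbb EQ(W^{(n)})\le\log(1/\pi_j).$$

Let $h$ be the minimizer at $W^{(n)}$, and put $v(t)=2bn\Lambda\,(h(t,1)-h(t,-1))$. Then

$$\int h\psi\,d\nu=\eta\langle v,\phi\rangle,\qquad\|v\|^2\le16b^2n\Lambda\int h^2d\nu.$$

Since $\rho\ge\alpha$ and $2n/\eta=32b^2n$, it follows that

$$V+2n\bar F/\eta\le128\,b^2n\,(\Lambda/\alpha)\log(1/\pi_j).$$

Lemma 10 and $2\sqrt{128}\le23$ complete the proof. ∎

## E. Proof of Theorem 8

### E.1. The upper bound

Let $\varphi(z)=\max_l(z\cdot\theta_l+c_l)$, and let $C_j$ be the closed convex set on which index $j$ attains the maximum. As in A.1, the function $c\mapsto\mathbb E\varphi(\xi)-\pi\cdot c$ has a minimizer. Ties have probability zero, so at this minimizer $\mathbb P(\xi\in C_j)=\pi_j$ for all $j$. This is the construction of Aurenhammer et al. (1998).

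Take $R=\sigma\varphi^*$, where $\varphi^*$ is the Fenchel conjugate. As in Oymak & Hassibi (2016), we bound the error by a distance to a subdifferential. We have $Y-\hat\theta_R\in\partial R(\hat\theta_R)$, and $\sigma z\in\partial R(\theta_j)$ for every $z\in C_j$. Monotonicity of $\partial R$ gives

$$\big(\theta^*-\hat\theta_R+\sigma(\xi-z)\big)\cdot(\hat\theta_R-\theta_j)\ge0.$$

Expanding this inequality,

$$\begin{aligned}|\hat\theta_R-\theta^*|^2&\le|\theta_j-\theta^*|^2+2\sigma(\xi-z)\cdot(\hat\theta_R-\theta_j)-|\hat\theta_R-\theta_j|^2\\&\le|\theta_j-\theta^*|^2+\sigma^2|\xi-z|^2.\end{aligned}$$

Talagrand (1996) proved that the squared quadratic Wasserstein distance between a law $\lambda$ and the standard Gaussian law $\gamma$ is at most $2\,\mathrm{KL}(\lambda\|\gamma)$. Taking $\lambda=\gamma(\cdot\,|C_j)$ gives

$$\mathbb E\operatorname{dist}(\xi,C_j)^2\le2\log(1/\pi_j).$$

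This proves (i). Applying (i) to a largest $\epsilon$-separated subset of $\Theta$ gives $\mathcal R\le\mathcal E$.

### E.2. The converse

Fix $R$. The proximal map $T:Y\mapsto\hat\theta_R$ is $1$-Lipschitz, and so is $\bar T(u)=\mathbb ET(u+\sigma\xi)$. In particular, $I-\bar T$ is monotone. Let $r^2$ be the worst-case risk of $T$ over $\Theta$, plus $\sigma^2$.

We first show that $T$ is also accurate on segments near points of $\Theta$. Take $\theta,\theta'\in\Theta$ and $h=\lambda(\theta'-\theta)$ with $0<\lambda<1$. Monotonicity between $\theta'$ and $\theta+h$, together with $|\bar T(\theta')-\theta'|\le r$, gives

$$(\bar T(\theta+h)-\theta)\cdot h\ge|h|^2-r|h|.$$

The Lipschitz property gives $\mathbb E|T(\theta+h+\sigma\xi)-\theta|^2\le(|h|+r)^2$. Combining these two bounds,

$$\mathbb E|T(\theta+h+\sigma\xi)-\theta-h|^2\le4r|h|+r^2.\tag{8}$$

Let $\epsilon\ge200r$, and consider $m$ points of $\Theta$ that are $\epsilon$-separated and lie within $2\epsilon$ of some $\theta\in\Theta$. Shrink them toward $\theta$ by the factor $\lambda=100r/\epsilon$. The new points are $100r$-separated and lie within $200r$ of $\theta$.

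By (8), $T$ has risk at most $801r^2$ at each new point. Rounding $T$ to the nearest of them therefore errs with probability at most $801/2500<1/2$. Their laws have divergence at most $(200r)^2/(2\sigma^2)$ to the law at $\theta$. Since $r\ge\sigma$, Fano's inequality yields $\log m\le Cr^2/\sigma^2$.

Covering $\Theta$ by $e^{H(2\epsilon)}$ balls of radius $2\epsilon$ with centers in $\Theta$, we obtain

$$H(\epsilon)\le H(2\epsilon)+Cr^2/\sigma^2\qquad\text{for all }\epsilon\ge200r.$$

The entropy vanishes once $\epsilon\ge\operatorname{diam}(\Theta)$. Iterating the last inequality thus gives

$$\sigma^2H(200r)\le C'r^2\log\big(2+\operatorname{diam}(\Theta)/\sigma\big).$$

Use $\epsilon=200r$ in the definition of $\mathcal E$, and take the infimum over $R$. ∎
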